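# Sharp Conditions for the Linearized Controllability Analysis of Semilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact controllability of the linearization is known to imply local exact controllability of a semilinear system if the nonlinearity is continuously, or just strictly, differentiable. We determine how far this assumption can be weakened for Lipschitz nonlinearities. The state space is a complex Hilbert space, the control operator is admissible, and the linear part is exactly controllable in some time. First, a vanishing Gâteaux derivative at the equilibrium suffices for all nonlinearities with Lipschitz constant $L$, possibly after increasing the control time, if and only if $L$ is smaller than a Hautus-type margin of the linear part. If the margin is infinite, every $L$ and every time are allowed. Second, sufficiently fast decay of the nonlinearity at the equilibrium suffices regardless of $L$ if and only if the linear part is exactly controllable in arbitrarily short time.

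## 1. Introduction

The most common way to prove local controllability of a system $\dot x=Ax+f(x)+Bu$ is the linear test: one discards $f$ and checks the pair $(A,B)$. In finite dimensions, Brouwer's fixed-point theorem justifies this for every Lipschitz map $f$ that vanishes at the origin together with its derivative. In infinite dimensions the necessary compactness is missing, and the question is what has to take its place.

Kolar and Schöberl (2020) justify the test for bounded $B$ and continuously Fréchet differentiable $f$, assuming a locally Lipschitz derivative and a uniform power bound on the Taylor remainder. They ask whether these assumptions can be relaxed. By the argument of Graves (1950), strict differentiability at the equilibrium is enough, see Marbach (2026, Section 3.2), and see X. Zhang (2009, Corollary 3.1) for an earlier statement for groups. All these results rest on the Lipschitz constant of $f$ being small near the origin. They exclude every nonlinear superposition operator on $L_2$.

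Other abstract results assume some form of compactness, see e.g. Seidman (1987), Obukhovskii and Zecca (2009), or Malaguti et al. (2019). For particular equations, large nonlinear terms can be treated by contraction in Carleman-weighted norms, as in Bhandari et al. (2023) for wave equations and L. Zhang and Li (2026) for Schrödinger equations.

The present paper gives necessary and sufficient conditions, without compactness assumptions on $f$ or on the semigroup. Let $(A,B)$ be an exactly controllable pair on a complex Hilbert space, with $B$ admissible, and let $f$ be Lipschitz near the origin. We define a margin $\rho\in(0,\infty]$ that depends only on $(A,B)$, and prove two results.

- The test based on the Gâteaux derivative at the origin is valid, in sufficiently large time, for all $f$ with Lipschitz constant $L$ if and only if $L<\rho$. If $\rho=\infty$, it is valid for all $L$ and all times (Theorem 18). This theorem contains that of Kolar and Schöberl, with the same control time.
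- Some bound $\|f(x)\|\le\omega(\|x\|)\|x\|$ makes the test valid for all Lipschitz constants if and only if $(A,B)$ is exactly controllable in every positive time (Theorem 19). Otherwise, controllability can be destroyed by a nonlinearity that is smooth outside the origin and vanishes there as fast as one prescribes.

Several tools come from earlier work. The margin is a variant of the Hautus condition of Russell and Weiss (1994). Fourier transformation in time links such conditions to observability in Burq and Zworski (2004) and Miller (2005), and the passage from weighted estimates to controls follows Fursikov and Imanuvilov (1996). Section 5 uses a time iteration in the tradition of Lebeau and Robbiano (1995). For steering nonlinear systems to zero, such iterations are due to Liu et al. (2013) and Alabau-Boussouira et al. (2022), see also Marbach (2026). As in Ball et al. (1982), our obstruction to controllability is a meager reachable set, although it arises here by a different mechanism.

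## 2. Preliminaries

Let $X$ and $U$ be complex Hilbert spaces, with inner products linear in the first argument. Let $A$ generate a strongly continuous semigroup $T(t)$ on $X$, and give $D(A^*)$ the graph norm. Derivatives of nonlinear maps are understood over the real numbers. The letter $C$ denotes constants that may change from line to line.

**Definition 1.** (Admissibility, Exact Controllability) A bounded operator $B:U\to D(A^*)'$ is admissible if
$$\Phi_tu=\int_0^tT(t-s)Bu(s)\,ds$$
lies in $X$ for all $t>0$ and $u\in L_2([0,t];U)$. The pair $(A,B)$ is exactly controllable on $[0,t]$ if $\Phi_t$ maps onto $X$.

Every bounded $B:U\to X$ is admissible. We write
$$(\Phi u)(t)=\Phi_tu,\qquad (Vg)(t)=\int_0^tT(t-s)g(s)\,ds,\qquad \Lambda\phi=\dot\phi+A^*\phi .$$
The following facts are standard, see Tucsnak and Weiss (2009, Chapters 4 and 11).

**Lemma 2.** (Duality) Let $B$ be admissible. Then $\Phi$ is bounded from $L_2([0,t];U)$ to $C([0,t];X)$. The map $O_t\eta=B^*T(\cdot)^*\eta$, $\eta\in D(A^*)$, extends to a bounded operator $X\to L_2([0,t];U)$ with $\|O_t\eta\|=\|\Phi_t^*\eta\|$ and
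$$\|O_{s+t}\eta\|^2=\|O_s\eta\|^2+\|O_tT(s)^*\eta\|^2 .\tag{1}$$
Exact controllability on $[0,t]$ holds if and only if $O_t$ is bounded below. If $x$ is a mild solution of $\dot x=Ax+g+Bu$ on $[s,t]$ with $g,u\in L_2$, then for all $\phi\in C^1([s,t];D(A^*))$
$$\langle x(t),\phi(t)\rangle-\langle x(s),\phi(s)\rangle=\int_s^t\big(\langle x,\Lambda\phi\rangle+\langle g,\phi\rangle+\langle u,B^*\phi\rangle\big)\,dr .\tag{2}$$

## 3. Semilinear Systems

The object of study is the system
$$\dot x=Ax+f(x)+Bu,\tag{3}$$
where $B$ is admissible, $f(0)=0$, and $f:X\to X$ is Lipschitz on a ball around the origin. Solutions are always mild solutions, i.e., continuous functions with $x=T(\cdot)x(0)+Vf(x)+\Phi u$. **Throughout, the linear system**
$$\dot x=Ax+Bu\tag{4}$$
**is assumed to be exactly controllable on some interval $[0,\tau_0]$.**

Let $R$ be a bounded right inverse of $\Phi_{\tau_0}$, and let $M\ge1$ bound $\|R\|$, $\|\Phi_tR\|$ and $\|T(t)\|$ for $t\le\tau_0$. For $h\le\tau_0$, we call the last piece of length $h$ of the trajectory $\Phi Ry$ the *terminal arc* to $y$. It solves (4), ends at $y$, and depends linearly on $y$. The supremum norm of its state and the $L_2$ norm of its input are at most $M\|y\|$.

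**Definition 3.** The system (3) is locally exactly controllable on $[0,\tau]$ if there are $C,\delta>0$ such that any $x_0,x_1$ with $d=\|x_0\|+\|x_1\|\le\delta$ are joined by a solution with
$$x(0)=x_0,\qquad x(\tau)=x_1,\qquad \|x\|_\infty+\|u\|_{L_2}\le Cd .$$
It is globally exactly controllable on $[0,\tau]$ if any two states are joined by some solution on $[0,\tau]$.

The local notion implies the one of Kolar and Schöberl (2020), who take $x_0=0$. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. We consider three alternative conditions on $f$.

- **(C1)** For every $x$, $f(rx)/r\to0$ as $r\to0$. That is, the Gâteaux derivative of $f$ at the origin is zero.
- **(C2)** For every $x$, $f(rx)/r\to0$ as $r\to\infty$.
- **(C3)** Near the origin, $\|f(x)\|\le\omega(\|x\|)\|x\|$ for a given modulus $\omega$.

In proofs of local controllability we may assume that $f$ is globally Lipschitz. Indeed, composing $f$ with the radial projection onto a small ball preserves the Lipschitz constant, (C1) and (C3), and does not affect small solutions.

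**Remark 4.** All sufficient conditions below also apply to real spaces. One complexifies $(A,B)$, uses the nonlinearity $f(\operatorname{Re}x)$, and takes the real parts of state and input. Necessity is proved for complex spaces.

We first reduce the problem to a property of the linear system. For a positive continuous weight $w$, let $H$ be the space $L_2([0,\tau];X)$ with the norm $\|g\|_H=\|g/w\|_{L_2}$.

**Theorem 5.** Let (4) be exactly controllable on $[0,\tau]$, and let $f$ be globally Lipschitz with constant $L$. Suppose that for some weight $w$ and some bounded linear map $\Gamma:H\to L_2([0,\tau];U)$, the correction operator $G=V+\Phi\Gamma$ has the following properties:

- **(A1)** $(Gg)(\tau)=0$ for all $g\in H$.
- **(A2)** As an operator on $H$, $G=G_0+G_1$ with $L\|G_0\|<1$ and $G_1$ compact.

Then (C1) implies local, and (C2) implies global exact controllability of (3) on $[0,\tau]$.

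*Proof.* Compact operators on $H$ are norm limits of finite-rank operators, so we may assume that $G_1$ has a finite-dimensional range $E$. Let $(\bar x,\bar u)$ solve (4) and join $x_0$ to $x_1$, with $\|\bar x\|_\infty+\|\bar u\|_{L_2}\le Cd$. We may assume $d>0$. The map $F(x)=f\circ x$ has Lipschitz constant $L$ on $H$. By (A1), every solution of
$$x=\bar x+GF(x)\tag{5}$$
is a solution of (3) from $x_0$ to $x_1$, with input $\bar u+\Gamma F(x)$.

For $p\in E$, the contraction principle gives a unique solution $x_p$ of $x_p=\bar x+p+G_0F(x_p)$, and $x_p$ is continuous in $p$. From
$$\|x_p-p\|_H\le\|\bar x\|_H+\|G_0\|\big(\|F(p)\|_H+L\|x_p-p\|_H\big)$$
and $\|F(x_p)\|_H\le\|F(p)\|_H+L\|x_p-p\|_H$ we obtain
$$\|F(x_p)\|_H+\|G_1F(x_p)\|_H\le C_1\big(d+\|F(p)\|_H\big),\tag{6}$$
with $C_1$ independent of $p$ and $d$. Put
$$\mu(r)=\sup\{\|F(rp)\|_H/r:\ p\in E,\ \|p\|_H\le1\}.$$
Under (C1), the maps $p\mapsto F(rp)/r$ tend to zero pointwise as $r\to0$, by dominated convergence. They share the Lipschitz constant $L$, and the unit ball of $E$ is compact. Hence $\mu(r)\to0$ as $r\to0$. In the same way, (C2) gives $\mu(r)\to0$ as $r\to\infty$.

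Suppose that $r\ge2C_1d$ and $\mu(r)\le1/(2C_1)$. By (6), $p\mapsto G_1F(x_p)$ maps the closed ball of radius $r$ in $E$ into itself. Brouwer's theorem provides a fixed point $p$. Then $x_p$ solves (5), and $\|F(x_p)\|_H\le r$.

Under (C2), a suitable $r$ exists for every $d$. Under (C1), we can take $r=2C_1d$ for small $d$, which also gives the bound in Definition 3. $\square$

**Remark 6.** For $\tau=\tau_0$, the choice $w=1$, $\Gamma g=-R(Vg)(\tau_0)$, $G_1=0$ satisfies (A1) and (A2) whenever $L\|G\|<1$. This is the known case of small Lipschitz constants. It covers every continuously differentiable $f$ with $Df(0)=0$.

For large $L$, the weight and the splitting have to be chosen more carefully. This is the subject of the next section.

## 4. Construction of the Correction Operator

**Definition 7.** (Hautus Margin) A *quasimode sequence* consists of numbers $\lambda_n\in\mathbb C$ and unit vectors $\phi_n\in D(A^*)$ such that $\phi_n\rightharpoonup0$ weakly and $\|B^*\phi_n\|\to0$. Its residuals are $\psi_n=(A^*-\lambda_n)\phi_n$. We set
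$$\rho=\inf\ \limsup_{n\to\infty}\|\psi_n\|,$$
where the infimum is over all quasimode sequences, and $\rho=\infty$ if there are none.

We show that (A1) and (A2) can be met for every $L<\rho$. The margin is first turned into a stationary inequality (Lemma 8), and then into a weighted inequality in time (Lemma 9). Duality finally yields the correction operator (Theorem 10).

**Lemma 8.** For $0<m<\rho$ there are a finite-rank orthogonal projection $P$ and a constant $C$ such that, with $Q\eta=(B^*\eta,P\eta)$,
$$m^2\|\eta\|^2\le\|(A^*-\lambda)\eta\|^2+C^2\|Q\eta\|^2\qquad\text{for all }\eta\in D(A^*),\ \lambda\in\mathbb C .$$

*Proof.* Otherwise, choose inductively a unit vector $\phi_n$ and a number $\lambda_n$ that violate the inequality for $C=n$ and the projection onto the span of $\phi_1,\dots,\phi_{n-1}$. Then $\|\psi_n\|<m$, $B^*\phi_n\to0$, and $\langle\phi_n,\phi_k\rangle\to0$ for each $k$. The last property implies $\phi_n\rightharpoonup0$. Hence $\rho\le m$, a contradiction. $\square$

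**Lemma 9.** Let $0<L<\rho$. For all sufficiently large $\tau$, and for all $\tau>0$ if $\rho=\infty$, there are a weight $w$, an operator $Q$ as in Lemma 8, and positive constants $C$ and $\vartheta<1/L$ such that
$$\|w\phi\|_{L_2}^2\le\vartheta^2\|w\Lambda\phi\|_{L_2}^2+C^2\|Q\phi\|_{L_2}^2\tag{7}$$
for all $\phi\in C^1([0,\tau];D(A^*))$.

*Proof.* Shift the time interval to $[-b,b]$, where $b=\tau/2$. Norms of functions are $L_2$ norms in this proof. Take $0<m<\rho$ and $0<c<m^2/2$, and put
$$w(t)=e^{-ct^2/2},\qquad m_1=\sqrt{m^2-2c}.$$

We begin with $\phi\in C_c^1(\mathbb R;D(A^*))$. For $\zeta$ in the same class and $\sigma\in\mathbb R$, Lemma 8 and Plancherel's theorem give
$$m^2\|\zeta\|^2\le\|(\Lambda+\sigma)\zeta\|^2+C^2\|Q\zeta\|^2 .$$
Apply this with $\sigma=cs$ and $\zeta(t)=k(t-s)w(t)\phi(t)$, where $k=(c/\pi)^{1/4}w$. Then
$$(\Lambda+cs)\zeta=k(t-s)\,w\,\big(\Lambda\phi-2c(t-s)\phi\big).$$
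Now integrate over $s\in\mathbb R$. The function $k^2$ is a probability density with mean $0$ and variance $1/(2c)$. Thus the mixed term vanishes, and the term containing $(t-s)^2$ contributes $2c\|w\phi\|^2$. It follows that
$$m_1^2\|w\phi\|^2\le\|w\Lambda\phi\|^2+C^2\|wQ\phi\|^2 .\tag{8}$$

Next, let $\phi\in C^1([-b,b];D(A^*))$ be arbitrary. For $|t-s|\le\tau_0$ we have
$$\|\phi(t)\|\le M\Big(\|\phi(s)\|+\Big|\int_s^t\|\Lambda\phi(r)\|\,dr\Big|+\|B^*\phi\|\Big).\tag{9}$$
For $t<s$ this follows from (2) with $x(r)=T(r-t)\phi(t)$. For $t>s$ it follows from (2) with the terminal arc to $\phi(t)$.

Let $J=\{t:\ b/2\le|t|\le b\}$, $h=\min\{\tau_0,b/2\}$ and $\kappa=cb/4$. For $t\in J$, use (9) with $s=t-h\operatorname{sgn}t$. All $r$ between $s$ and $t$ satisfy $w(t)\le e^{-\kappa|t-r|}w(r)$. Multiplying (9) by $w(t)$ and using Young's convolution inequality, we get
$$\|w\phi\|_{L_2(J)}\le M\Big(e^{-\kappa h}\|w\phi\|+\frac2\kappa\|w\Lambda\phi\|+\sqrt b\,\|B^*\phi\|\Big).\tag{10}$$

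Choose $\chi\in C_c^1(-b,b)$ with $0\le\chi\le1$, $\chi=1$ on $[-b/2,b/2]$, and $|\chi'|\le3/b$. Applying (8) to $\chi\phi$ yields
$$\|w\phi\|\le\frac1{m_1}\|w\Lambda\phi\|+\Big(1+\frac3{bm_1}\Big)\|w\phi\|_{L_2(J)}+C\|Q\phi\| .$$
If $bm_1\ge3$ and $2Me^{-\kappa h}<1$, then (10) gives
$$\|w\phi\|\le\vartheta_0\|w\Lambda\phi\|+C\|Q\phi\|,\qquad\vartheta_0=\frac{1/m_1+4M/\kappa}{1-2Me^{-\kappa h}} .$$

It remains to choose the parameters. Since $L<\rho$, we can fix $m$ and $c$ with $m_1>L$, and then $\vartheta_0\to1/m_1<1/L$ as $b\to\infty$. If $\rho=\infty$, we can instead fix $b$ and make $\vartheta_0$ arbitrarily small, by choosing first $c$ and then $m$ large. In both cases, (7) follows for any $\vartheta\in(\vartheta_0,1/L)$. $\square$

**Theorem 10.** If (4) is exactly controllable on $[0,\tau]$ and (7) holds with $\vartheta<1/L$, then there is a correction operator that satisfies (A1) and (A2).

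*Proof.* By (7), the assignment $(\vartheta w\Lambda\phi,CB^*\phi,CP\phi)\mapsto w\phi$ is well defined. It extends to a linear operator
$$W:L_2([0,\tau];X\times U\times PX)\to L_2([0,\tau];X),\qquad\|W\|\le1 .$$
For $g\in H$, define $x,u,v$ by
$$W^*(g/w)=-\big(x/(\vartheta w),\,u/C,\,v/C\big).$$
They are bounded linear functions of $g$, and $\|x\|_H\le\vartheta\|g\|_H$. By construction,
$$\int_0^\tau\big(\langle x,\Lambda\phi\rangle+\langle g+v,\phi\rangle+\langle u,B^*\phi\rangle\big)\,dt=0$$
for all $\phi$ as in Lemma 9. Comparison with (2) for $\tilde x=V(g+v)+\Phi u$ shows that
$$\langle\tilde x(\tau),\phi(\tau)\rangle=\int_0^\tau\langle\tilde x-x,\Lambda\phi\rangle\,dt .$$
By solving the adjoint equation backward, we can prescribe $\phi(\tau)\in D(A^{*2})$ and $\Lambda\phi\in C([0,\tau];D(A^{*2}))$ independently. Such data are dense, so $\tilde x=x$ and $\tilde x(\tau)=0$.

We now remove the auxiliary input $v$. Let $R_\tau$ be a bounded right inverse of $\Phi_\tau$, and set $\Gamma g=u+R_\tau(Vv)(\tau)$. Then
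$$Gg=x+\big(\Phi R_\tau(Vv)(\tau)-Vv\big),$$
which vanishes at $\tau$. On $L_2([0,\tau];PX)$, the maps $v\mapsto Vv\in H$ and $v\mapsto(Vv)(\tau)\in X$ are compact, because their kernels $T(t-s)P$ have bounded Hilbert–Schmidt norms. Hence (A2) holds with $G_0g=x$. $\square$

## 5. Controllability in Arbitrarily Short Time

In this section, (4) is exactly controllable on every interval $[0,t]$. Then there is a nonincreasing *cost bound* $K:(0,1]\to[3,\infty)$, by which we mean the following. On $[0,t]$, the system (4) can be steered from any $y$ to $0$, and from $0$ to $y$, with $\|x\|_\infty$ and $\|u\|_{L_2}$ at most $K(t)\|y\|$. One may take a constant multiple of $1+\|R_t\|$, where $R_t$ is the minimum-norm right inverse of $\Phi_t$.

No relation between $L$ and $\rho$ is needed here. The reason is that on short intervals, a problem with only one prescribed endpoint is a contraction for every $L$.

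**Lemma 11.** Let $f$ be globally Lipschitz with constant $L>0$. Let $h\le\tau_0$ and $4M^2h\le\min\{1,1/L\}$, and let $(\bar x,\bar u)$ solve (4) on $[0,h]$. For either endpoint of $[0,h]$, there is a solution $(x,u)$ of (3) whose state agrees with $\bar x$ at that endpoint, and
$$\|x-\bar x\|_\infty\le\|f(\bar x)\|_\infty,\qquad\|u-\bar u\|_{L_2}\le\|f(\bar x)\|_\infty .$$

*Proof.* For the left endpoint, let $\tilde V=V$. For the right endpoint, let $\tilde Vg$ be $Vg$ minus the terminal arc to $(Vg)(h)$. In both cases $\tilde Vg$ vanishes at the chosen endpoint, and $\tilde V$ has norm at most $2M^2h$ on $C([0,h];X)$.

Thus $x=\bar x+\tilde Vf(x)$ is solvable by contraction, and $\|f(x)\|_\infty\le2\|f(\bar x)\|_\infty$. The state changes by at most $2M^2h\|f(x)\|_\infty$, and the input by at most $M^2h\|f(x)\|_\infty$. $\square$

**Theorem 12.** Let $f$ be Lipschitz near the origin and satisfy (C3), where either

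- (a) $\omega(r)=r/K(\min\{r/2,1\})$, or
- (b) $\omega(r)=\alpha r^\gamma$ with $\alpha,\gamma>0$, and $\int_0^1\log\log K(t)\,dt<\infty$.

Then (3) is locally exactly controllable on $[0,\tau]$ for every $\tau>0$.

*Proof.* We first find positive summable sequences $h_k$ and $a_k$ such that, for large $k$,
$$K(h_{k+1})\,\omega(a_k)\,a_k\le a_{k+1}.\tag{11}$$
In case (a), take $h_k=a_k=2^{-k}$. In case (b), let $q=1+\gamma/2$, $a_k=\exp(-q^k)$, and
$$h_{k+1}=2^{-k}+\operatorname{meas}\{t\in(0,1]:\ \log K(t)>\gamma q^k/4\}.$$
These times are summable because $\log\log K$ is integrable. Since $K$ is nonincreasing, $K(h_{k+1})\le\exp(\gamma q^k/4)$ for large $k$, and (11) follows.

Discard finitely many terms and renumber from $k=0$. We may then assume that (11) holds for all $k$, that Lemma 11 applies to each $h_k$, and that $t_*=\sum h_k\le\min\{1,\tau/2\}$.

Let $y_0$ satisfy $\beta:=K(h_0)\|y_0\|/a_0\le1$. We construct states $y_k$ with $K(h_k)\|y_k\|\le\beta a_k$. Given $y_k$, steer (4) from $y_k$ to $0$ in time $h_k$, with state and input bounded by $\beta a_k$. Lemma 11 for the left endpoint gives a solution of (3) from $y_k$ to a state $y_{k+1}$ with
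$$\|y_{k+1}\|\le\beta\,\omega(a_k)\,a_k .$$
By (11), the induction continues. The state and the input on this piece are bounded by $\beta(a_k+a_{k+1})$. Concatenation gives an input in $L_2([0,t_*];U)$ and a state that tends to $0$ at $t_*$. By continuity, the integral equation holds at $t_*$ too. Thus $y_0$ is steered to $0$, with state and input bounded by $C\|y_0\|$.

For the opposite direction, steer (4) from $0$ to $y_k$ and use Lemma 11 for the right endpoint. This gives a solution of (3) from some $y_{k+1}$ to $y_k$, with the same bounds. Arrange these pieces in reverse order, so that they accumulate at $t=0$. The result is a continuous function with $x(0)=0$ and $x(t_*)=y_0$, together with an $L_2$ input, that solves (3) on $[s,t_*]$ for every $s>0$. Letting $s\to0$ in the integral equation shows that it is a solution on $[0,t_*]$.

Finally, steer $x_0$ to $0$, rest there for the time $\tau-2t_*$, and steer $0$ to $x_1$. $\square$

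## 6. Failure of the Linear Test

For globally Lipschitz $f$, let $\mathcal R_f$ be the set of all states that (3) reaches from the origin, in any time and with any $L_2$ input. We construct nonlinearities for which $\mathcal R_f$ is meager. By Baire's theorem it then has no interior point. The idea is to let $f$ cancel the residuals of a quasimode sequence.

Consider a quasimode sequence with $\psi_n\rightharpoonup0$ and $\limsup\|\psi_n\|\le\ell$, where $\ell>0$. By weak convergence we can pass to a subsequence, indexed by $n\ge1$, with
$$\|B^*\phi_n\|\le2^{-n},\qquad\sum_{k\ne n}|\langle\phi_k,\phi_n\rangle|\le2^{-n},\qquad\sum_k|\langle\psi_k,\psi_n\rangle|\le\ell^2(1+2^{-n}).\tag{12}$$
With $c_n=1-2^{-n}$, define $S:\ell_2\to X$ and $\Psi:X\to\ell_2$ by
$$Sv=\sum_nc_nv_n\phi_n,\qquad(\Psi x)_n=c_n\langle x,\psi_n\rangle .$$
Any vectors $e_n$ and finitely supported coefficients $z_n$ satisfy
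$$\Big\|\sum_nz_ne_n\Big\|^2\le\sum_n|z_n|^2\sum_k|\langle e_k,e_n\rangle| .$$
Applying this to $S$ and $\Psi^*$, and using $c_n^2(1+2^{-n})\le1$, we find $\|S\|\le1$ and $\|\Psi\|\le\ell$.

The subspace
$$Y=\{y\in X:\ \sup_n2^n|\langle y,\phi_n\rangle|<\infty\}$$
is meager. Indeed, the set where the supremum is at most $j$ is closed. It has empty interior, since for any $y$ in it and $\varepsilon>0$, the point $y+\varepsilon\phi_n$ lies outside it for large $n$.

**Lemma 13.** Let $f(x)=-SN(x)$, where $N:X\to\ell_2$ is Lipschitz. If a solution of (3) on $[0,\tau]$ satisfies $x(0)=0$ and
$$\sup_{t\in[0,\tau]}\big|(\Psi x(t))_n-N_n(x(t))\big|=O(2^{-n}),\tag{13}$$
then $x(\tau)\in Y$.

*Proof.* By (2), $z_n=\langle x,\phi_n\rangle$ satisfies $z_n(0)=0$ and
$$\dot z_n=\bar\lambda_nz_n+\langle x,\psi_n\rangle-\langle SN(x),\phi_n\rangle+\langle u,B^*\phi_n\rangle .$$
By (12), we have $\langle x,\psi_n\rangle=(\Psi x)_n+O(2^{-n})$ and $\langle SN(x),\phi_n\rangle=N_n(x)+O(2^{-n})$, uniformly in $t$. Hence the forcing term is $O(2^{-n})$ in $L_1$.

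Moreover, $\operatorname{Re}\lambda_n$ is bounded above, because $\psi_n$ is bounded and $\|(A^*-\lambda)^{-1}\|\to0$ as $\operatorname{Re}\lambda\to\infty$. Therefore $z_n(\tau)=O(2^{-n})$. $\square$

**Theorem 14.** Let $0<L<\infty$ and $L\ge\rho$. There is a map $f$ with $f(0)=0$ and global Lipschitz constant $L$ that satisfies both (C1) and (C2), and for which $\mathcal R_f$ is meager.

*Proof.* By Definition 7, we can choose inductively numbers $\lambda_n$ and unit vectors $\phi_n$ with
$$\|\psi_n\|\le L+1/n,\qquad\|B^*\phi_n\|\le1/n,\qquad|\langle\phi_n,\phi_k\rangle|\le1/n\quad(k<n).$$
This is a quasimode sequence. Passing to a subsequence, we have $\psi_n\rightharpoonup\psi$, and either $\lambda_n$ is bounded or $|\lambda_n|\to\infty$.

In the first case, testing with elements of $D(A)$ shows $\psi=0$. In the second case, choose $\eta_n\in D(A^*)$ converging to $\psi$ so slowly that $\eta_n/\lambda_n\to0$ in $D(A^*)$. The normalized vectors $\phi_n+\eta_n/\lambda_n$ form a quasimode sequence with residuals $\psi_n-\psi+o(1)$, and
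$$\|\psi_n-\psi\|^2=\|\psi_n\|^2-\|\psi\|^2+o(1).$$
In both cases we may therefore assume $\psi_n\rightharpoonup0$ and use the construction above with $\ell=L$.

Let $\pi_r$ be the projection of $\mathbb C$ onto the closed disc of radius $r$ around zero, and put
$$N_n(x)=D_n\big((\Psi x)_n\big),\qquad D_n=(\mathrm{id}-\pi_{2^{-n}})\circ\pi_1,\qquad f=-SN .$$
Each $D_n$ has Lipschitz constant $1$, is bounded, and vanishes near zero. Thus $f$ has Lipschitz constant $L$. The quotient $|N_n(rx)/r|$ is at most $|(\Psi x)_n|$, and it tends to zero both for $r\to0$ and for $r\to\infty$. Dominated convergence gives (C1) and (C2).

A trajectory is compact, so $|(\Psi x(t))_n|\le1$ for all $t$ once $n$ is large. Since $|D_n(z)-z|\le2^{-n}$ for $|z|\le1$, condition (13) holds. Hence $\mathcal R_f\subset Y$. $\square$

A nonlinearity that satisfies (C3) is too small to cancel the residuals near the origin. We therefore need residuals that the input hardly excites in the short time during which the state leaves the origin. The first part of the next proof is the compactness-uniqueness argument of Bardos et al. (1992), see also Duprez and Olive (2018).

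**Lemma 15.** Suppose that (4) is not exactly controllable on $[0,t_0]$ for some $t_0>0$. Then there are $a>0$ and a quasimode sequence with $\psi_n\rightharpoonup0$ and $O_a\psi_n\to0$. In particular, $\rho<\infty$.

*Proof.* We claim that for some $a>0$ there are unit vectors $\eta_n\rightharpoonup0$ with $O_{2a}\eta_n\to0$. Suppose not. Then $\ker O_t$ is finite-dimensional for every $t>0$. Since $O_{t_0}$ is not bounded below, it maps some weakly convergent sequence of unit vectors to a null sequence. The weak limit must be nonzero, so $\ker O_{t_0}\ne\{0\}$.

The kernels decrease with $t$, and hence $\ker O_{t_1}=\ker O_{t_2}=:\mathcal N\neq\{0\}$ for some $0<t_1<t_2\le t_0$. By (1), $T(s)^*\mathcal N\subset\mathcal N$ for $s\le t_2-t_1$, and thus for all $s$. Again by (1), every $O_t$ vanishes on $\mathcal N$. This contradicts exact controllability on $[0,\tau_0]$ and proves the claim. By density, we can take $\eta_n\in D(A^*)$.

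For $t\in[0,a]$, equation (1) gives
$$\|O_{\tau_0}\eta_n\|^2\le\|O_a\eta_n\|^2+\|O_{\tau_0}T(t)^*\eta_n\|^2,\qquad\|O_aT(t)^*\eta_n\|\le\|O_{2a}\eta_n\| .\tag{14}$$
By the first inequality, after dropping finitely many $n$, the norms $\|T(t)^*\eta_n\|$ have a positive lower bound independent of $n$ and $t\in[0,a]$. Fix a nonzero $\chi\in C_c^1(0,a)$. For $\mu\in\mathbb R$, set
$$\hat\phi_n(\mu)=\int_0^ae^{-i\mu t}\chi(t)T(t)^*\eta_n\,dt,$$
$$\hat\psi_n(\mu)=(A^*-i\mu)\hat\phi_n(\mu)=-\int_0^ae^{-i\mu t}\chi'(t)T(t)^*\eta_n\,dt .$$
These vectors lie in the closed span $X_0$ of all $T(t)^*\eta_n$. Since $X_0$ is separable, it carries a compact injective operator $\Theta$. Let
$$e_n(\mu)=\|B^*\hat\phi_n\|^2+\|O_a\hat\psi_n\|^2+\|\Theta\hat\phi_n\|^2+\|\Theta\hat\psi_n\|^2 .$$

By Plancherel's theorem, $\int\|\hat\phi_n\|^2d\mu$ is bounded away from zero, $\int\|\hat\psi_n\|^2d\mu$ is bounded, and $\int e_n\,d\mu\to0$. The last statement uses $O_a\eta_n\to0$, the second inequality in (14), and dominated convergence for $\Theta T(t)^*\eta_n\to0$.

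Choose positive numbers $\varepsilon_n\to0$ with $\varepsilon_n\ge\int e_n\,d\mu$. For some $C$ independent of $n$,
$$\int\big(\|\hat\psi_n\|^2+e_n/\varepsilon_n\big)\,d\mu<C\int\|\hat\phi_n\|^2\,d\mu .$$
Hence the same strict inequality holds between the integrands at some point $\mu_n$. Take $\lambda_n=i\mu_n$ and $\phi_n=\hat\phi_n(\mu_n)/\|\hat\phi_n(\mu_n)\|$. Then $\psi_n$ is bounded, and $B^*\phi_n$, $O_a\psi_n$, $\Theta\phi_n$ and $\Theta\psi_n$ tend to zero. Since $\Theta$ is injective, $\phi_n$ and $\psi_n$ tend weakly to zero. $\square$

We also need a map on $\ell_2$ that is small but leaves the tail of every sequence unchanged. Cutoffs that depend on the size of the tail are familiar from smooth approximation on $\ell_2$, see Moulis (1971).

**Lemma 16.** There is a globally Lipschitz $C^\infty$ map $Z:\ell_2\times(0,\infty)\to\ell_2$ with
$$\|Z(v,s)\|\le s,\qquad|Z_n(v,s)|\le|v_n|,$$
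such that on each compact subset of its domain, $Z_n(v,s)=v_n$ for all sufficiently large $n$.

*Proof.* Let $\Pi_n$ be the projection onto the coordinates $k\ge n$, and put $q_n=\|\Pi_nv\|$. Choose a smooth $\theta:[0,\infty)\to[0,1]$ with $\theta=1$ near $0$, $\theta=0$ on $[1,\infty)$, and $|\theta'|\le2$. Define
$$Z_n(v,s)=\theta(q_n/s)\,v_n .$$
Since $q_n$ is nonincreasing in $n$,
$$\sum_{n:\,q_n\le s}|v_n|^2\le s^2,\tag{15}$$
which gives $\|Z(v,s)\|\le s$.

We have $q_n\le\|\Pi_nv_0\|+\|v-v_0\|$ for any $v_0$. Thus each point $(v_0,s_0)$ has a neighborhood on which $Z_n=v_n$ for all large $n$. This proves the statement about compact sets. It also proves smoothness, since each $Z_n$ is smooth.

Where $\theta'(q_n/s)\ne0$, we have $q_n\le s$ and hence $|d(q_n/s)|\le(\|dv\|+|ds|)/s$. With (15), this gives $\|dZ\|\le3\|dv\|+2|ds|$. $\square$

**Theorem 17.** Suppose that (4) is not exactly controllable on $[0,t_0]$ for some $t_0>0$. For every modulus $\omega$ there is a globally Lipschitz map $f$, of class $C^\infty$ on $X\setminus\{0\}$, that satisfies (C3) on all of $X$ and for which $\mathcal R_f$ is meager.

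*Proof.* Take the sequence from Lemma 15. The functionals $\langle\cdot,\psi_n\rangle$ tend to zero uniformly on compact sets. We can therefore select a subsequence that satisfies (12) and also
$$\|O_a\psi_n\|\le2^{-n},\qquad|\langle T(r)\phi_k,\psi_n\rangle|\le2^{-k-n}\quad(k<n,\ 0\le r\le a).\tag{16}$$
Let $\tilde\omega$ be a smooth positive function on $(0,\infty)$ with $\tilde\omega\le\min\{1,\omega\}$, and let $\sigma(r)=\int_0^r\tilde\omega$. Then $\sigma$ is Lipschitz and $0<\sigma(r)\le r\omega(r)$. Define
$$N(x)=Z\big(\Psi x,\sigma(\|x\|)\big),\qquad N(0)=0,\qquad f=-SN .$$
By Lemma 16, $f$ has the stated regularity and satisfies (C3).

Consider a solution with $x(0)=0$ and $x(\tau)\ne0$. By restarting at its last zero, we may assume $x(t)\neq0$ for $t>0$. It suffices to verify (13). If $\tau\ge a$, then $(\Psi x(t),\sigma(\|x(t)\|))$ stays in a compact subset of $\ell_2\times(0,\infty)$ for $t\in[a,\tau]$. On this interval, the difference in (13) vanishes for large $n$.

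For $t\le\min\{a,\tau\}$ we use
$$\Pi_n\Psi x(t)=\Pi_n\Psi\Phi_tu-\int_0^t\Pi_n\Psi T(t-s)SN(x(s))\,ds .$$
By Lemma 2 and the first bound in (16), the input term has norm at most $2^{1-n}\|u\|_{L_2}$. In the integral, split $N=(I-\Pi_n)N+\Pi_nN$. By the second bound in (16), the operator $\Pi_n\Psi T(r)S(I-\Pi_n)$ has Hilbert–Schmidt norm at most $2^{-n}$ for $r\le a$. By Lemma 16, $\|\Pi_nN(x)\|\le\|\Pi_n\Psi x\|$. Consequently,
$$\|\Pi_n\Psi x(t)\|\le C2^{-n}+C\int_0^t\|\Pi_n\Psi x(s)\|\,ds,$$
with $C$ independent of $n$.

Gronwall's lemma gives $\|\Pi_n\Psi x(t)\|=O(2^{-n})$ uniformly on this interval. Since $|N_n(x)|\le|(\Psi x)_n|$, condition (13) follows, and $\mathcal R_f\subset Y$. $\square$

This nonlinearity is Fréchet differentiable at every point, with bounded derivative and $Df(0)=0$. Its derivative is discontinuous only at the origin.

## 7. Characterization of the Linear Test

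We can now combine the preceding sections into the two main results. In both, $X$ and $U$ are complex Hilbert spaces, $B$ is admissible, and $f(0)=0$.

**Theorem 18.** Let (4) be exactly controllable on $[0,\tau_0]$. Then $\rho>0$, and for $0<L<\infty$ the following are equivalent:

1. $L<\rho$.
2. For every $f$ that has Lipschitz constant $L$ near the origin and satisfies (C1), the system (3) is locally exactly controllable on some interval $[0,\tau]$.
3. For every $f$ that has global Lipschitz constant $L$ and satisfies (C2), the system (3) is globally exactly controllable on some interval $[0,\tau]$.

In this case, every $\tau$ above a bound independent of $f$ is allowed. If $L$ is sufficiently small, $\tau=\tau_0$ is allowed. If $\rho=\infty$, every $\tau>0$ is allowed for every $L$.

*Proof.* Let $L<\rho$. Lemma 9, Theorem 10 and Theorem 5 give statements 2 and 3 for all sufficiently large $\tau\ge\tau_0$. If $\rho=\infty$, then (4) is exactly controllable in every time by Lemma 15, and the same argument applies to every $\tau>0$.

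If $L\ge\rho$, Theorem 14 refutes statements 2 and 3. Remark 6 proves both of them for small $L$ with $\tau=\tau_0$, which also shows $\rho>0$. $\square$

**Theorem 19.** Let (4) be exactly controllable on $[0,\tau_0]$. The following are equivalent:

1. The system (4) is exactly controllable on $[0,\tau]$ for every $\tau>0$.
2. There is a modulus $\omega$ such that (3) is locally exactly controllable on every interval $[0,\tau]$, for every $f$ that is Lipschitz near the origin and satisfies (C3).
3. There is a modulus $\omega$ such that $\mathcal R_f$ has an interior point for every globally Lipschitz $f$ that is smooth outside the origin and satisfies (C3).

If statement 1 holds with a cost bound satisfying $\int_0^1\log\log K(t)\,dt<\infty$, then every $\omega(r)=\alpha r^\gamma$ with $\alpha,\gamma>0$ is allowed.

*Proof.* Theorem 12 shows that 1 implies 2, and it gives the last assertion. Clearly 2 implies 3. By Theorem 17, 3 implies 1. $\square$

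The integral condition includes all costs of the form $\exp(Ct^{-p})$, $p>0$. For such systems and Lipschitz $f$, the remainder bound of Kolar and Schöberl is needed only at the equilibrium. The following examples show that the margin can be computed.

**Example 20.** Let $A$ be skew-adjoint with compact resolvent, and let the gaps between its consecutive distinct eigenvalues tend to infinity. The Schrödinger equation and the hinged beam on an interval are of this type. If $B$ is bounded and (4) is exactly controllable, then $\rho=\infty$.

Indeed, suppose that a quasimode sequence has bounded residuals. Compactness of the resolvent forces $|\lambda_n|\to\infty$. The gap condition then gives $\phi_n=e_n+o(1)$ with eigenvectors $e_n$. But $\tau_0\|B^*e_n\|^2=\|O_{\tau_0}e_n\|^2$ is bounded away from zero, a contradiction.

For the Schrödinger equation in $L_2$, Theorem 18 thus applies in every time to $f(x)=g\circ x$, for any Lipschitz $g:\mathbb C\to\mathbb C$ with $g(\xi)=o(|\xi|)$ at zero. Condition (C1) follows by dominated convergence. Unless $g=0$, this map is not Fréchet differentiable at the origin, as multiples of indicator functions of small sets show.

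**Example 21.** Let $A=-\partial_z$ on $L_2(\mathbb R/\mathbb Z)$, and let $B$ be multiplication by the indicator function of the complement of $[0,l]$, where $0<l<1$. This system is exactly controllable for $\tau>l$ but not for $\tau<l$, so Theorem 17 applies. Its margin is $\rho=\pi/l$.

For the upper bound, take $\lambda_n=in$ and $\phi_n=\sqrt{2/l}\,e^{inz}\sin(\pi z/l)$ on $[0,l]$, extended by zero. For the lower bound, note that
$$\|(\partial_z-\lambda)\phi\|\ge\|(\partial_z-i\operatorname{Im}\lambda)\phi\|\ge\big\|\partial_z|\phi|\big\| .$$
For a quasimode sequence with bounded residuals, a subsequence of $|\phi_n|$ therefore converges weakly in $H^1$ and strongly in $L_2$. The limit has norm one and vanishes outside $[0,l]$. Poincaré's inequality gives $\limsup\|\psi_n\|\ge\pi/l$.

## 8. Conclusion

For Lipschitz nonlinearities and an exactly controllable linear part on a complex Hilbert space, the regularity that the linear test requires is determined by the pair $(A,B)$. A Gâteaux derivative at the equilibrium suffices, in large enough time, exactly for Lipschitz constants below $\rho$. A decay rate at the equilibrium suffices for all Lipschitz constants exactly when the minimal control time is zero.

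Two questions are not settled here. For finite $\rho$, we have not determined the optimal control time as a function of $L$. For systems with finite $\rho$ and minimal control time zero, we do not know whether every modulus is allowed in Theorem 19.
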